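# The noise threshold and space overhead of black-box quantum computation with ideal gates and noisy memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Müller-Hermes and Shayeghi (ITCS 2022) showed that a fault tolerance scheme against i.i.d. noise $\mathcal N$ has space overhead at least $1/\mathrm Q(\mathcal N)$, where $\mathrm Q$ is the quantum capacity. In particular, no scheme exists when $\mathrm Q(\mathcal N)=0$. Their argument requires the scheme to preserve an unknown quantum input. It leaves open whether these limits can be avoided by designing a new algorithm for each problem with classical input and output. We show that in the query model they cannot. We keep their circuit model, with arbitrary ideal operations between noise layers, fresh ancillas and free classical memory, and we allow one parallel layer of oracle calls in each time step.

We give a promise problem about a classical function that takes $O(w)$ queries without noise. Under every finite-dimensional noise channel of zero quantum capacity it takes $2^{\Omega(w)}$ queries, however many physical qudits are used. When $\mathrm Q(\mathcal N)>0$, a version of the problem that fits in $(1+o(1))w$ noiseless qubits requires $(1-o(1))w/\mathrm Q(\mathcal N)$ physical qudits in any polynomial-query algorithm, and this is tight. We also recover their logarithmic width bound for non-unitary qubit noise, using a one-qubit unitary oracle called once per step.

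## 1 Introduction

The threshold theorem shows that weak noise does not reduce the power of quantum computers. Converse results ask how strong the noise may be, and how many physical qubits are needed to tolerate it. Fawzi, Müller-Hermes and Shayeghi [17] gave an answer that does not depend on the gate set. For a non-unitary qubit channel $\mathcal N$, a fault tolerance scheme needs
$$\max\{n/\mathrm Q(\mathcal N),\ \alpha_{\mathcal N}\log T\}$$
physical qubits for circuits of width $n$ and length $T$.

As they stress, this is a statement about compilers and not about computation. A scheme in their sense must reproduce the action of a circuit on arbitrary quantum inputs, and it may not shorten the circuit. The hard instance is the identity circuit. Later overhead bounds also concern the storage or processing of quantum inputs [3, 6, 27].

An algorithm that only has to output a bit has neither obligation. It could prepare many copies of its intermediate states, recompute damaged ones, or move information into classical memory. Channels of zero capacity can also preserve entanglement, and such memories have been found useful for learning and channel discrimination [10, 28]. It is therefore not clear that the quantum capacity limits computation.

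In this paper we show that it does, for black-box computation. Some restriction of this kind is unavoidable in the model of [17], where free classical computation solves any problem whose input is given explicitly.

### 1.1 The model

Let $\mathcal N$ be a channel between finite-dimensional systems, and call its input a *qudit*. A *noisy query circuit* acts on a workspace $\mathcal H$ of arbitrary finite dimension that contains $q$ query registers. It starts in a state $\rho_1$ and performs $T$ time steps
$$\rho_{t+1}=\Lambda_t(O\rho_tO^\dagger),\qquad \Lambda_t=\mathcal D_t\circ(\mathcal N^{\otimes n}\otimes\mathcal C)\circ\mathcal E_t. \tag{1}$$
Here $O$ applies the oracle to each query register. The maps $\mathcal E_t$ and $\mathcal D_t$ are arbitrary channels, and $\mathcal C$ is a perfect classical memory (a completely dephasing channel) of any finite size. A two-outcome measurement of $\rho_{T+1}$ gives the answer. Only $O$ depends on the input.

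The *width* of the circuit is $n$, its *length* is $T$, and its *cost* is the number of queries $L=qT$. It *solves* a problem if its error is at most $1/3$ on every promised input. It is *noiseless* if $\mathcal N$ is the qubit identity channel.

This is the model of [17] with a layer of oracle calls inside each ideal operation. The oracle is noiseless, and everything may be encoded before the noise acts. Our lower bounds therefore also hold with restricted or faulty gates. The matching upper bounds use the ideal operations.

### 1.2 Main results, proof techniques, and the closest earlier work

**The problem.** We hide each bit of a Forrelation instance [1] at the end of a chain of keys. Let $1\le m\le w$, $D=2^w$ and $d=450w$. Let $I=I_0\sqcup I_1$ consist of two copies of $\{0,1\}^w$. For $g\in\{\pm1\}^I$ put
$$\mathrm{forr}(g)=\frac1D\sum_{x\in I_0,\,y\in I_1}g_xH_{xy}g_y,\qquad H_{xy}=\frac{(-1)^{x\cdot y}}{\sqrt D}.$$
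Each *index* $x\in I$ has keys $k_1(x),\dots,k_d(x)\in\{0,1\}^m$, and we set $k_{-1}(x)=k_0(x)=0^m$. On *addresses* $(x,j,\kappa)\in I\times\{0,\dots,d\}\times\{0,1\}^m$ define
$$f(x,j,\kappa)=\begin{cases}k_{j-1}(x)\oplus k_{j+1}(x)&\text{if } j<d\text{ and }\kappa=k_j(x),\\ 0^{m-1}1&\text{if } j=d,\ \kappa=k_d(x)\text{ and }g_x=-1,\\ 0^m&\text{otherwise.}\end{cases}$$
The oracle is the standard one, $|x,j,\kappa,z\rangle\mapsto|x,j,\kappa,z\oplus f(x,j,\kappa)\rangle$. The *chained Forrelation* problem $\mathrm{CF}(w,m)$ is to decide whether $\mathrm{forr}(g)\ge1/4$ or $|\mathrm{forr}(g)|\le1/8$. A noiseless circuit of width $w+2m+1$ solves it with $O(w)$ queries (Section 4.1).

**The noise threshold.** Our main result places no restriction on the width.

**Theorem 1.** *Let $\mathcal N$ be a finite-dimensional channel with $\mathrm Q(\mathcal N)=0$. Every noisy query circuit that solves $\mathrm{CF}(w,m)$, of any width, has cost $\Omega(2^{m/10}w^{-2/5})$. The implied constant is universal.*

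For $m=w$ the gap is $O(w)$ versus $2^{\Omega(w)}$. When $\mathrm Q(\mathcal N)>0$, block coding runs every noiseless algorithm with no additional queries. Positive capacity is thus the exact condition for retaining the power of quantum queries in this model. For example, Theorem 1 applies to erasure probability at least $1/2$ [5], and to the qubit channel $\rho\mapsto(1-p)\rho+p\mathbb 1/2$ with $p\ge1/3$ [7].

**The space overhead.** When the capacity is positive, it determines the necessary width.

**Theorem 2.** *Let $\mathcal N$ be a finite-dimensional channel with $\mathrm Q(\mathcal N)>0$, and let $m=m(w)\le w$ satisfy $m/\log w\to\infty$.*

*(a) For every $R>\mathrm Q(\mathcal N)$ there is $\gamma>0$ such that, for large $w$, every noisy query circuit of width at most $w/R$ that solves $\mathrm{CF}(w,m)$ has cost at least $2^{\gamma m}$.*

*(b) For every $0<R<\mathrm Q(\mathcal N)$ and large $w$, width $\lceil(w+2m+1)/R\rceil$ and cost $O(w)$ suffice.*

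Take $m=\lceil w/\log w\rceil$. Among circuits of polynomial cost, the ratio of the optimal noisy width to the optimal noiseless width then tends to $1/\mathrm Q(\mathcal N)$. For qubit erasure with probability $p<1/2$, this is $1/(1-2p)$. Part (a) uses the recent strong converse of Cheng and Tomamichel [12]. Theorem 1 does not.

The logarithmic term of [17] also has a counterpart. In the problem $\mathrm{Phase}(T_0)$, the oracle is either the qubit identity or $\mathrm{diag}(e^{i\theta},e^{-i\theta})$ with $\theta=\pi/(2T_0)$. One noiseless qubit distinguishes the two cases with $T_0$ calls.

**Theorem 3.** *Suppose a noisy query circuit of width $n\ge1$ and length $T$, with one call per step, solves $\mathrm{Phase}(T_0)$. If $\mathrm Q(\mathcal N)=0$, then $T=\Omega(T_0^2)$. If $\mathcal N$ is a non-unitary qubit channel, then $T\ge2^{-an}T_0^2$ for a constant $a>0$ depending only on $\mathcal N$.*

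In the second case, any length $T\le T_0^{2-\epsilon}$ forces $n\ge(\epsilon/a)\log T_0$.

**Proof techniques.** The argument of [17] contracts an entanglement measure by a factor $1-p^n$ per step, which gives nothing when $n$ is unbounded. For Theorem 1 we use a single consequence of zero capacity: no encoding stores a qubit for one step with entanglement fidelity above $5/6$.

To apply this to a large computation, we compare the true run with a run in which one chain is deleted. Their cross term is a sum of rank-one operators $|y\rangle\langle z|$, and each of these involves only a two-dimensional subspace. After each noise layer we split $y$ into parts orthogonal and parallel to $z$. The contribution of the orthogonal parts shrinks by a constant factor. The parallel parts are states of the run that has never seen the chain, so they must follow it again from the start. Over a window of $d$ steps, neither contributes much at the end of the chain. The ends of the chains can therefore be queried only with little coherence, while Forrelation needs a great deal.

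For Theorem 2, we turn coherence at the ends of the chains into a code that sends $w+1$ qubits through one noise layer.

Several ingredients come from earlier work. Hiding a function behind a chain is the idea of the shuffling oracle of Chia, Chung and Lai [13]. Lemma 5 combines decoupling [26] with the determinant scaling of the concurrence, as used in [20]. Lemma 6 is a hybrid argument in the style of [4]. The reduction of Forrelation to second derivatives is due to Raz and Tal [23]; see also [9] and, for Gaussian interpolation, [2]. The new steps are Lemmas 7 and 8 and their link to Forrelation in Lemma 10.

### 1.3 Related work on noisy circuits and noisy queries

The threshold upper bounds of Razborov [24] and Kempe *et al.* [19] concern computation, but they weaken as the fan-in grows and they subject classical wires to noise. Buhrman *et al.* [8] restrict the gate set. These results need no oracle, so they are incomparable with ours.

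Chia, Chung and Lai [13] and Coudron and Menda [15] separate BQP, relative to an oracle, from hybrid algorithms whose quantum depth is bounded by assumption. Chen, Cotler, Huang and Li [11] separate BQP from depolarized circuits that receive no fresh qubits during a run. Girish [18] proves Forrelation lower bounds for models with few clean qubits. Our circuits have unlimited depth and fresh qubits, and may perform any error correction. Regev and Schiff [25] and Cotler, Gong and Kannan [14] place noise at the oracle itself, whereas our oracle is perfect.

To our knowledge, no superpolynomial lower bound for a classical oracle problem was previously known to follow from zero capacity alone.

## 2 Preliminaries

Logarithms are binary. For vectors $u,v$ in $\mathcal H\otimes E$ we often use $\|\mathrm{Tr}_E|u\rangle\langle v|\|_1\le\|u\|\|v\|$. The area spanned by two vectors is
$$|y\wedge z|=\big(\|y\|^2\|z\|^2-|\langle y,z\rangle|^2\big)^{1/2}.$$

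**Entanglement fidelity.** Let $\Phi_M$ be the maximally entangled state of Schmidt rank $M$. For a channel $\Lambda$, define
$$F_M(\Lambda)=\max_{\mathcal E,\mathcal D}\ \langle\Phi_M|(\mathrm{id}\otimes\mathcal D\Lambda\mathcal E)(\Phi_M)|\Phi_M\rangle,$$
where $\mathcal E$ and $\mathcal D$ range over channels. Allowing completely positive trace non-increasing maps gives the same maximum, since these can be completed to channels.

**Results used from the literature.** The following hold for finite-dimensional $\mathcal N$.

* *Coding theorem* [16, 21]. If some $\mathcal N^{\otimes n}$ has positive coherent information, then $\mathrm Q(\mathcal N)>0$. At every rate below $\mathrm Q(\mathcal N)$, there are codes whose diamond-norm error is exponentially small in the block length.
* *Strong converse* [12, Proposition 1 and Theorem 4]. For every $R>\mathrm Q(\mathcal N)$ there are $s>0$ and $R'\in(0,R)$ such that, for all $n$ and $M$, all states $\sigma$ and all decoders $\mathcal D$,
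$$\langle\Phi_M|(\mathrm{id}\otimes\mathcal D\mathcal N^{\otimes n})(\sigma)|\Phi_M\rangle\le2^{-s(\log M-nR')}. \tag{2}$$
* *Memory time* [17, Theorem 1]. For a non-unitary qubit channel there is $p\in(0,1]$ with the following property. Every noisy memory for one qubit, of width $n$ and length at least $(2/p)^{2n}$, is at induced trace-norm distance at least $1/128$ from the identity. This allows free classical memory and ideal encoding and decoding.

**Lemma 4.** *Let $\Lambda$ have the form in (1), with width $n\ge1$.*

1. *If $\mathrm Q(\mathcal N)=0$, then $F_2(\Lambda)\le5/6$.*
2. *For $R>\mathrm Q(\mathcal N)$ there is $\beta=\beta(\mathcal N,R)>0$ such that $n\le w/R$ implies $F_{2D}(\Lambda)\le2^{-\beta w}$.*
3. *If $\mathcal N$ is a non-unitary qubit channel, then $1-F_2(\Lambda)\ge2^{-bn}$ for some $b=b(\mathcal N)$.*

*Proof.* Condition on the content of the classical memory. This shows that $F_M(\Lambda)$ is an average of quantities of the form on the left of (2). Part 2 follows with $\beta=s(1-R'/R)$.

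For part 1, suppose that a two-qubit state $(\mathrm{id}\otimes\mathcal D\mathcal N^{\otimes n})(\sigma)$ has overlap above $5/6$ with $\Phi_2$. A Pauli twirl makes it Bell diagonal with the same overlap. The twirled state has coherent information at least $1-h(1/6)-\frac16\log3>0$, where $h$ is the binary entropy. Coherent information is convex in the state, invariant under local unitaries, and non-increasing under $\mathcal D$. Hence $\mathcal N^{\otimes n}$ has positive coherent information, a contradiction.

For part 3, let the qubit channel $\mathcal M=\mathcal D\Lambda\mathcal E$ attain $F=F_2(\Lambda)$. Comparing Choi states gives $\|\mathcal M-\mathrm{id}\|_\diamond\le4\sqrt{1-F}$. For $r=\lceil(2/p)^{2n}\rceil+1$, the power $\mathcal M^r$ is a memory of the kind covered by [17]. Therefore $4r\sqrt{1-F}\ge1/128$. ∎

## 3 Loss of coherence in noisy query circuits

We begin with a contraction property that does not depend on the dimension.

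**Lemma 5.** *Let $\Lambda$ be a channel on $\mathcal H$, and put $\delta=(1-F_2(\Lambda))^2/18$. For all $y,z\in\mathcal H$ there is a finite Kraus representation $\{K_\mu\}$ of $\Lambda$, which may depend on $y$ and $z$, such that*
$$\sum_\mu|K_\mu y\wedge K_\mu z|\le(1-\delta)\,|y\wedge z|.$$

*Proof.* We may assume that $y$ and $z$ are linearly independent. Let $J:\mathbb C^2\to\mathcal H$ be an isometry onto their span. For every operator $K$,
$$|Ky\wedge Kz|=\sqrt{\det(J^\dagger K^\dagger KJ)}\ |y\wedge z|.$$
Let $V$ be a Stinespring isometry of $\Lambda$, and set $\Lambda^c(X)=\mathrm{Tr}_{\mathcal H}(VJXJ^\dagger V^\dagger)$. Among the three Pauli matrices, choose $\sigma_a$ to maximize $\tau=\frac12\|\Lambda^c(\sigma_a)\|_1$.

Let $\{|\mu\rangle\}$ be an orthonormal eigenbasis of $\Lambda^c(\sigma_a)$, and put $K_\mu=(\mathbb 1\otimes\langle\mu|)V$. Write $J^\dagger K_\mu^\dagger K_\mu J=p_\mu(\mathbb 1+r_\mu\cdot\sigma)$, where $\sum_\mu p_\mu=1$ and $|r_\mu|\le1$. The eigenvalues of $\Lambda^c(\sigma_a)$ are $2p_\mu r_{\mu,a}$, so $\sum_\mu p_\mu|r_\mu|\ge\tau$. By concavity,
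$$\sum_\mu\sqrt{\det(J^\dagger K_\mu^\dagger K_\mu J)}=\sum_\mu p_\mu\sqrt{1-|r_\mu|^2}\le\sqrt{1-\tau^2}\le1-\tau^2/2.$$

It remains to bound $\tau$ from below. The joint state of a reference qubit and the environment is
$$(\mathrm{id}\otimes\Lambda^c)(\Phi_2)=\tfrac14\,\mathbb 1\otimes\Lambda^c(\mathbb 1)+\tfrac14\sum_{i=1}^3\sigma_i^{\mathsf T}\otimes\Lambda^c(\sigma_i).$$
The first term is the product of the marginals, and the second has trace norm at most $3\tau$. The Fuchs–van de Graaf inequality and Uhlmann's theorem give a decoder with entanglement fidelity at least $1-3\tau$. Hence $\tau\ge(1-F_2(\Lambda))/3$. ∎

For the rest of this section, fix a circuit and signs $g$. Draw all keys independently and uniformly, and write $\mathbb E$ for the average over them. We use two families of projectors:

* $\Pi_x$ projects onto states in which some query register has index $x$.
* $P_x\le\Pi_x$ projects onto states in which some query register holds the address $(x,d,k_d(x))$.

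Note that $\sum_x\Pi_x\le q\mathbb 1$. Our goal is to bound the *coherence at the ends of the chains*,
$$\Gamma_t=\mathbb E\sum_{x\in I}\|P_x\rho_t\|_1,\qquad 1\le t\le T.$$
This is at most $q$ when the addresses are classical. It equals $\sqrt{2D}$ for a pure uniform superposition over all ends.

**Runs.** Let $u_1$ purify $\rho_1$. Let $V_t$ be a Stinespring isometry of $\Lambda_t$ with a fresh environment, and let $\mathrm{Tr}_E$ trace out everything except $\mathcal H$. The *true run* is $u_{t+1}=V_tOu_t$.

An *$x$-run* is a sequence $u'_{t+1}=V_tO'_tu'_t$ with $u'_1=u_1$, where each $O'_t$ is the oracle layer of a function that agrees with $f$ on all indices other than $x$. Put
$$a_x=\sum_{t=1}^T\|\Pi_xu_t\|.$$
Then, for every $x$-run and every $t\le T$,
$$\sum_xa_x^2\le qT^2,\qquad\|u'_t-u_t\|\le2a_x,\qquad\|\Pi_xu'_t\|\le3a_x. \tag{3}$$
The first bound follows from Cauchy–Schwarz. The second follows from $O'_t-O=(O'_t-O)\Pi_x$ and the recursion
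$$u'_{t+1}-u_{t+1}=V_tO'_t(u'_t-u_t)+V_t(O'_t-O)u_t.$$
The third follows from the second.

Let $O^x$ be the layer obtained by setting $f$ to zero on index $x$. Let $v^x_t$ be the $x$-run that always uses $O^x$. Let $u^{x,r}_t$ be the $x$-run that uses $O^x$ before step $r$ and $O$ from step $r$ on. Thus $u^{x,1}_t=u_t$ and $u^{x,t}_t=v^x_t$.

The next lemma says that the end of a chain is hard to find within $d$ steps of the chain being switched on.

**Lemma 6.** *Put $\eta_x=6d\,(q2^{-m}\,\mathbb Ea_x^2)^{1/2}$. If $1\le r\le t\le T$ and $t-r<d$, then $\mathbb E\|P_xu^{x,r}_t\|\le\eta_x$. Moreover, $\sum_x\eta_x\le9dL\,2^{-m/2}\sqrt D$.*

*Proof.* Define an $x$-run $u'$ as follows. Before step $r$ it uses $O^x$. In step $r+i$ it uses $f$ with the entries $(x,j,\cdot)$ set to zero for all $j>i$. For $0\le i\le t-r$, the vector $u'_{r+i}$ is then independent of $k_{i+1}(x),\dots,k_d(x)$.

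Let $P^{>i}$ project onto states in which some register holds an address $(x,j,k_j(x))$ with $j>i$. By a union bound over the registers, the average of $P^{>i}$ over these keys is at most $q2^{-m}\Pi_x$. Together with (3), this gives
$$\mathbb E\|P^{>i}u'_{r+i}\|\le\big(9q2^{-m}\,\mathbb Ea_x^2\big)^{1/2}=\frac{\eta_x}{2d}.$$
The layer used in step $r+i$ differs from $O$ only on the range of $P^{>i}$. Also $P_x\le P^{>t-r}$. Hence
$$\|P_xu^{x,r}_t\|\le\|P^{>t-r}u'_t\|+2\sum_{i<t-r}\|P^{>i}u'_{r+i}\|,$$
and the first claim follows. For the second, (3) gives $\sum_x(\mathbb Ea_x^2)^{1/2}\le\sqrt{2Dq}\,T$. ∎

The following lemma is the main step towards Theorem 1.

**Lemma 7.** *If $F_2(\Lambda_r)\le5/6$ for every $r$, then for all $t\le T$,*
$$\Gamma_t\le2L^2+2+9d^2L\,2^{-m/2}\sqrt D.$$

*Proof.* Fix $x$ and, for now, all keys. Set
$$X_r=\mathrm{Tr}_E|u_r\rangle\langle v^x_r|,\qquad\omega_r=\mathrm{Tr}_E|v^x_r\rangle\langle v^x_r|.$$
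Since $\rho_t=X_t+\mathrm{Tr}_E|u_t\rangle\langle u_t-v^x_t|$, the bounds (3) give
$$\|P_x\rho_t\|_1\le\|P_xX_t\|_1+2a_x^2. \tag{4}$$
If $t\le d$, then $\mathbb E\|P_xX_t\|_1\le\mathbb E\|P_xu^{x,1}_t\|\le\eta_x$ by Lemma 6. So assume $t>d$, and put $s=t-d$ and $c=1-1/648$. The cross term evolves by $X_{r+1}=\mathcal T_r(X_r)$, where
$$\mathcal T_r(X)=\Lambda_r(OXO^{x\dagger}).$$

**Step I: splitting the cross term.** For $r=s,\dots,t$ we construct a finite family of pairs $(y_\lambda,z_\lambda)$ in $\mathcal H$ such that
$$\sum_\lambda|z_\lambda\rangle\langle z_\lambda|=\omega_r,\qquad\sum_\lambda\|y_\lambda\|^2\le1,\qquad\sum_\lambda\|y_\lambda\|\|z_\lambda\|\le c^{\,r-s}. \tag{5}$$
We write $Y_r=\sum_\lambda|y_\lambda\rangle\langle z_\lambda|$.

For $r=s$, take the components of $u_s$ and $v^x_s$ in an orthonormal basis of the environment. Then (5) holds and $Y_s=X_s$.

Given the family at time $r$, apply Lemma 5 to $\Lambda_r$ and to each pair $(Oy_\lambda,O^xz_\lambda)$ separately. This gives Kraus operators $K_{\lambda\mu}$. Define the new family by
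$$z_{\lambda\mu}=K_{\lambda\mu}O^xz_\lambda,\qquad K_{\lambda\mu}Oy_\lambda=y_{\lambda\mu}+\ell_{\lambda\mu}z_{\lambda\mu},\qquad y_{\lambda\mu}\perp z_{\lambda\mu},$$
with $\ell_{\lambda\mu}=0$ when $z_{\lambda\mu}=0$.

The first condition in (5) persists because, for each $\lambda$, the $K_{\lambda\mu}$ are Kraus operators of $\Lambda_r$. The second persists because
$$\sum_{\lambda,\mu}\big(\|y_{\lambda\mu}\|^2+|\ell_{\lambda\mu}|^2\|z_{\lambda\mu}\|^2\big)=\sum_\lambda\|y_\lambda\|^2\le1. \tag{6}$$
The third persists because
$$\sum_\mu\|y_{\lambda\mu}\|\|z_{\lambda\mu}\|=\sum_\mu|K_{\lambda\mu}Oy_\lambda\wedge K_{\lambda\mu}O^xz_\lambda|\le c\,\|y_\lambda\|\|z_\lambda\|.$$
By construction, $\mathcal T_r(Y_r)=Y_{r+1}+Z_{r+1}$, where $Z_{r+1}=\sum_{\lambda,\mu}\ell_{\lambda\mu}|z_{\lambda\mu}\rangle\langle z_{\lambda\mu}|$. Iterating,
$$X_t=Y_t+\sum_{r=s+1}^t\mathcal T_{t-1}\cdots\mathcal T_r(Z_r),\qquad\|Y_t\|_1\le c^d. \tag{7}$$

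**Step II: the parallel parts.** Fix $r\in\{s+1,\dots,t\}$ and write $Z_r=\sum_\nu\ell_\nu|z_\nu\rangle\langle z_\nu|$. Consider the isometries
$$U=V_{t-1}O\cdots V_rO,\qquad U^x=V_{t-1}O^x\cdots V_rO^x,$$
both equal to the identity if $r=t$. Then $\mathcal T_{t-1}\cdots\mathcal T_r(|z\rangle\langle z|)=\mathrm{Tr}_E|Uz\rangle\langle U^xz|$. By Cauchy–Schwarz, (6) and (5),
$$\|P_x\mathcal T_{t-1}\cdots\mathcal T_r(Z_r)\|_1\le\sum_\nu|\ell_\nu|\,\|z_\nu\|\,\|P_xUz_\nu\|\le\big(\mathrm{Tr}\,P_xU\omega_rU^\dagger\big)^{1/2}=\|P_xu^{x,r}_t\|.$$
The Kraus operators chosen in Step I depend on the keys, but this last bound does not involve them. We can therefore average over the keys and apply Lemma 6, since $t-r<d$. With (7), we obtain
$$\mathbb E\|P_xX_t\|_1\le c^d+d\eta_x.$$
Finally, $c^d\le e^{-450w/648}\le1/D$. Summing (4) over the $2D$ indices proves the lemma. ∎

When the capacity is positive, a single qubit can be protected well. We then use all the chains at once.

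**Lemma 8.** *If $F_{2D}(\Lambda_r)\le\varphi$ for every $r$, then for all $t\le T$,*
$$\Gamma_t\le9\sqrt D\,\big(L^2\varphi^{1/4}+dL\,2^{-m/2}\big).$$

*Proof.* For $t=1$ we have $u_1=v_1^x$, and the claim follows from Lemma 6. Let $t\ge2$ and fix the keys. Define a linear map $A$ on $\mathbb C^I$ by
$$A|x\rangle=(u_t-v^x_t)/a_x.$$
If $a_x=0$, then $u_t=v^x_t$ and we set $A|x\rangle=0$. Let $b_x=\big\|P_x\mathrm{Tr}_E\big(A|x\rangle\langle u_t|\big)\big\|_1$. Then
$$\|P_x\rho_t\|_1\le a_xb_x+\|P_xv^x_t\|. \tag{8}$$

**Step I: an encoder.** Telescoping gives
$$u_t-v^x_t=\sum_{r<t}U_r(O-O^x)v^x_r,\qquad U_r=V_{t-1}O\cdots V_{r+1}O\,V_r.$$
The isometries $U_r$ do not depend on $x$. The vector $(O-O^x)v^x_r$ lies in the range of $\Pi_x$, and by (3) its norm is at most $6a_x$.

For any vectors $y_x=\Pi_xy_x$ and any unit vector $\xi$,
$$\Big|\Big\langle\xi,\sum_xy_x\Big\rangle\Big|\le\sum_x\|\Pi_x\xi\|\|y_x\|\le\Big(q\sum_x\|y_x\|^2\Big)^{1/2}.$$
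Applying this for each $r$ shows that $\|A\|\le\alpha:=6T\sqrt q$. In particular, $b_x\le\alpha$.

Every $U_r$ ends with $V_{t-1}$, so $A=V_{t-1}A'$ with $\|A'\|\le\alpha$. Thus $X\mapsto\mathrm{Tr}_E(A'XA'^\dagger)/\alpha^2$ is a trace non-increasing encoder for $\Lambda_{t-1}$.

**Step II: a decoder.** Let $P_x^{(i)}$ project onto states whose $i$-th query register holds $(x,d,k_d(x))$. Define $b_x^{(i)}$ as $b_x$, with $P_x^{(i)}$ in place of $P_x$. Since
$$P_x=\sum_i\Big(\prod_{j<i}(\mathbb 1-P_x^{(j)})\Big)P_x^{(i)},$$
we have $b_x\le\sum_ib_x^{(i)}$.

Fix $i$. By polar decomposition, there are unitaries $W_x$ on $\mathcal H$ with $b_x^{(i)}=\langle u_t|W_xP_x^{(i)}A|x\rangle$. The projectors $P_x^{(i)}$ are mutually orthogonal as $x$ varies, so
$$B=\sum_x|x\rangle\otimes W_xP_x^{(i)}$$
is a contraction from $\mathcal H$ to $\mathbb C^I\otimes\mathcal H$. We use $X\mapsto\mathrm{Tr}_{\mathcal H}(BXB^\dagger)$ as the decoder.

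The output of this code on half of $\Phi_{2D}$ is purified by $\Psi=(\mathbb 1\otimes BA/\alpha)|\Phi_{2D}\rangle$. Its entanglement fidelity is therefore at least $|\langle\Phi_{2D}\otimes u_t,\Psi\rangle|^2$, which gives
$$\frac1{2D\alpha}\sum_xb_x^{(i)}=\langle\Phi_{2D}\otimes u_t,\Psi\rangle\le\sqrt\varphi.$$
It follows that $\sum_xb_x^2\le\alpha\sum_xb_x\le2Dq\alpha^2\sqrt\varphi$. By (3) and Cauchy–Schwarz,
$$\sum_xa_xb_x\le\sqrt q\,T\cdot\alpha\sqrt{2Dq}\,\varphi^{1/4}\le9L^2\sqrt D\,\varphi^{1/4}.$$
Now sum (8) over $x$, average over the keys, and apply Lemma 6 to $v^x_t=u^{x,t}_t$. ∎

## 4 Consequences for the threshold and the overhead

### 4.1 Upper bounds

A noiseless circuit solves $\mathrm{CF}(w,m)$ as follows. It prepares a uniform superposition over $x\in I$, together with two key registers holding $(k_{-1},k_0)=(0^m,0^m)$. A call with address $(x,j,k_j(x))$ and target $k_{j-1}(x)$ replaces the target by $k_{j+1}(x)$. The counter $j$ is classical.

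After $d$ calls the circuit holds $k_d(x)$. One further call, on a temporary target $|0^{m-1}\rangle|-\rangle$, produces the phase $g_x$. Another $d$ calls erase the keys and leave $(2D)^{-1/2}\sum_xg_x|x\rangle$.

The circuit now applies $H$ to the $I_1$ half, and measures the qubit that distinguishes $I_0$ from $I_1$ in the basis $|\pm\rangle$. The outcome is $+$ with probability $(1+\mathrm{forr}(g))/2$. A constant number of sequential repetitions gives error at most $1/4$, with width $w+2m+1$ and cost $O(w)$.

Next let $0<R<\mathrm Q(\mathcal N)$, and take any noiseless circuit of width $n_0$ and length $T$. Encode its memory before each noise layer and decode it afterwards. By the coding theorem, width
$$\max\{\lceil n_0/R\rceil,\ \lceil C\log(2T)\rceil\},\qquad C=C(\mathcal N,R), \tag{9}$$
changes the acceptance probability by at most $1/100$. The cost is unchanged.

### 4.2 Lower bounds for chained Forrelation

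Sequential repetition, with the answers kept in classical memory, reduces the error to $1/100$. It preserves the width and multiplies the cost by a constant. By Lemma 9 in the appendix, if $w\ge11$, the resulting circuit satisfies
$$\Gamma_t\ge\frac{\sqrt D}{160L^3} \tag{10}$$
for some $g$ and some $t\le T$.

**Theorem 1 (Restated).** *If $\mathcal N$ is finite-dimensional and $\mathrm Q(\mathcal N)=0$, every noisy query circuit that solves $\mathrm{CF}(w,m)$ has cost $\Omega(2^{m/10}w^{-2/5})$, whatever its width.*

*Proof.* We may assume $w\ge11$. By Lemma 4(1), the hypothesis of Lemma 7 holds. Combining that lemma with (10) and $D\ge2^m$ gives
$$\frac1{160L^3}\le(2L^2+2+9d^2L)\,2^{-m/2}\le13d^2L^2\,2^{-m/2}.$$
Hence $L^5\ge2^{m/2}/(2080\,d^2)$, where $d=450w$. ∎

The proof uses only that each step stores a qubit with entanglement fidelity at most $5/6$, even with the help of classical memory. It therefore also covers noise that is correlated between qudits or varies with time, as long as each layer has this property.

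**Theorem 2 (Restated).** *Let $\mathcal N$ be finite-dimensional with $\mathrm Q(\mathcal N)>0$, let $m\le w$ with $m/\log w\to\infty$, and let $w$ be large. (a) For $R>\mathrm Q(\mathcal N)$, solving $\mathrm{CF}(w,m)$ with width at most $w/R$ costs at least $2^{\gamma m}$, where $\gamma=\gamma(\mathcal N,R)>0$. (b) For $0<R<\mathrm Q(\mathcal N)$, width $\lceil(w+2m+1)/R\rceil$ and cost $O(w)$ suffice.*

*Proof.* Part (b) follows from (9) with $T=O(w)$.

For part (a), Lemma 4(2) lets us apply Lemma 8 with $\varphi=2^{-\beta w}\le2^{-\beta m}$. With (10), this gives
$$1\le1440\,L^5\big(2^{-\beta m/4}+d\,2^{-m/2}\big).$$
Since $d=2^{o(m)}$, any positive $\gamma<\min\{\beta/20,1/10\}$ works for large $w$. ∎

### 4.3 A logarithmic bound on the width

**Theorem 3 (Restated).** *Suppose a noisy query circuit of width $n\ge1$ and length $T$, with one call per step, solves $\mathrm{Phase}(T_0)$. Then $T=\Omega(T_0^2)$ if $\mathrm Q(\mathcal N)=0$, and $T\ge2^{-an}T_0^2$ with $a=a(\mathcal N)$ if $\mathcal N$ is a non-unitary qubit channel.*

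*Proof.* Let $\delta=\min_t(1-F_2(\Lambda_t))^2/18$. In both cases $\delta>0$ by Lemma 4. We maintain pairs $(y_\lambda,z_\lambda)$ such that $\sum_\lambda|y_\lambda\rangle\langle y_\lambda|$ is the state under the rotation and $\sum_\lambda|z_\lambda\rangle\langle z_\lambda|$ is the state under the identity. Put
$$G=\sum_\lambda|\langle y_\lambda,z_\lambda\rangle|,\qquad S=\sum_\lambda|y_\lambda\wedge z_\lambda|.$$
Initially $y_\lambda=z_\lambda$, so $G=1$ and $S=0$.

An oracle call changes the angle between the rays of $y_\lambda$ and $z_\lambda$ by at most $\theta$. We have $\sum_\lambda\|y_\lambda\|\|z_\lambda\|\le1$, and $\cos(\vartheta+\theta)\ge\cos\vartheta-\theta^2/2-\theta\sin\vartheta$ for $\vartheta\in[0,\pi/2]$. The call therefore decreases $G$ by at most $\theta^2/2+\theta S$ and increases $S$ by at most $\theta$.

At a noise layer, split each pair using the Kraus operators of Lemma 5. This multiplies $S$ by at most $1-\delta$. It does not decrease $G$, because $\sum_\mu\langle K_\mu y,K_\mu z\rangle=\langle y,z\rangle$.

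By induction, $S\le(1-\delta)\theta/\delta$ before every call. So $G\ge1-T\theta^2/\delta$ at the end. With suitable phases $\phi_\lambda$, the purifications $\sum_\lambda e^{i\phi_\lambda}y_\lambda\otimes|\lambda\rangle$ and $\sum_\lambda z_\lambda\otimes|\lambda\rangle$ have overlap $G$. Distinguishing the two cases with error $1/3$ requires $\sqrt{1-G^2}\ge1/3$, and so $G<17/18$. We conclude that
$$T\ge\frac{\delta}{18\theta^2}\ge\frac{\delta\,T_0^2}{45}.$$
Parts 1 and 3 of Lemma 4 give the two claims. ∎

If $\mathrm Q(\mathcal N)>0$, then (9) shows that width $O(\log T_0)$ allows $T=T_0$. The logarithmic bound is thus of the right order.

## References

1. S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.
2. N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.
3. N. Baspin, O. Fawzi, A. Shayeghi. A lower bound on the overhead of quantum error correction in low dimensions. arXiv:2302.04317.
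4. C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1997.
5. C. H. Bennett, D. P. DiVincenzo, J. A. Smolin. Capacities of quantum erasure channels. Phys. Rev. Lett. 78, 1997.
6. K. Bharti, T. Haug, A. Tanggara. Fault-tolerant quantum computation cannot be achieved with constant spacetime overhead. arXiv:2608.26272.
7. D. Bruß et al. Optimal universal and state-dependent quantum cloning. Phys. Rev. A 57, 1998.
8. H. Buhrman et al. New limits on fault-tolerant quantum computation. FOCS 2006.
9. E. Chattopadhyay, P. Hatami, S. Lovett, A. Tal. Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. ITCS 2019.
10. M. Chen et al. Quantum learning survives any memory loss short of total. arXiv:2611.34474.
11. S. Chen, J. Cotler, H.-Y. Huang, J. Li. The complexity of NISQ. Nat. Commun. 14, 2023.
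12. H.-C. Cheng, M. Tomamichel. No information transmission through quantum channels above capacity. arXiv:2609.08998.
13. N.-H. Chia, K.-M. Chung, C.-Y. Lai. On the need for large quantum depth. STOC 2020.
14. J. Cotler, W. Gong, I. Kannan. Noisy quantum learning theory. arXiv:2512.10929.
15. M. Coudron, S. Menda. Computations with greater quantum depth are strictly more powerful (relative to an oracle). STOC 2020.
16. I. Devetak. The private classical capacity and quantum capacity of a quantum channel. IEEE Trans. Inf. Theory 51, 2005.
17. O. Fawzi, A. Müller-Hermes, A. Shayeghi. A lower bound on the space overhead of fault-tolerant quantum computation. ITCS 2022; we use the extended version, arXiv:2202.00119.
18. U. Girish. Fourier spectrum of noisy quantum algorithms. arXiv:2510.06385.
19. J. Kempe, O. Regev, F. Unger, R. de Wolf. Upper bounds on the noise threshold for fault-tolerant quantum computing. ICALP 2008.
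20. T. Konrad et al. Evolution equation for quantum entanglement. Nat. Phys. 4, 2008.
21. D. Kretschmann, R. F. Werner. Tema con variazioni: quantum channel capacity. New J. Phys. 6, 2004.
22. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 1994.
23. R. Raz, A. Tal. Oracle separation of BQP and PH. STOC 2019.
24. A. Razborov. An upper bound on the threshold quantum decoherence rate. Quantum Inf. Comput. 4, 2004.
25. O. Regev, L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. ICALP 2008.
26. B. Schumacher, M. D. Westmoreland. Approximate quantum error correction. Quantum Inf. Process. 1, 2002.
27. G. Uthirakalyani, A. K. Nayak, A. Chatterjee. A converse for fault-tolerant quantum computation. Quantum 7, 1087, 2023.
28. Doubly exponential quantum channel discrimination with one qubit of memory. arXiv:2612.49008.

## A Appendix

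We identify a function on $\{\pm1\}^I$ with its multilinear extension. We write $g^x$ for $g$ with the sign at $x$ flipped. The two lemmas below hold for arbitrary channels $\Lambda_t$.

**Lemma 9.** *Let $w\ge11$. If a circuit of cost $L$ solves $\mathrm{CF}(w,m)$ with error at most $1/100$, then $\Gamma_t\ge\sqrt D/(160L^3)$ for some $g$ and some $t\le T$.*

*Proof.* Let $p(g)$ be the acceptance probability averaged over the keys. For $\vartheta\in[0,1]$, let $\zeta\in\mathbb R^I$ be a centered Gaussian vector with covariance
$$\begin{pmatrix}\mathbb 1&\vartheta H\\\vartheta H&\mathbb 1\end{pmatrix}.$$
Given $\zeta$, draw independent signs $g_x$ with means $\sin\zeta_x$. By multilinearity, the circuit accepts with probability $\pi(\vartheta)=\mathbb E_\zeta\,p(\sin\zeta)$.

For $\vartheta=0$ the signs are uniform, and $\mathrm{forr}(g)^2$ has mean $1/D$. Chebyshev's inequality gives $\pi(0)\le1/100+64/D<0.05$.

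For $\vartheta=1$, and $x\in I_0$, $y\in I_1$, the mean of $g_xg_y$ is $e^{-1}\sinh H_{xy}$. Since $z\sinh z\ge z^2$, the mean of $\mathrm{forr}(g)$ is at least $e^{-1}$. As $\mathrm{forr}(g)\le1$, the event $\mathrm{forr}(g)\ge1/4$ has probability at least $(e^{-1}-1/4)/(3/4)>0.157$. Hence $\pi(1)>0.15$.

Gaussian integration by parts gives, for $0<\vartheta<1$,
$$\pi'(\vartheta)=\sum_{x\in I_0,\,y\in I_1}H_{xy}\,\mathbb E_\zeta\big[\cos\zeta_x\cos\zeta_y\,(\partial_x\partial_yp)(\sin\zeta)\big].$$
The function $\sum_{x,y}|\partial_x\partial_yp|$ is convex in each coordinate, so its maximum on $[-1,1]^I$ is attained at a vertex. Averaging Lemma 10 over the keys, we obtain
$$\frac1{10}\le\frac1{\sqrt D}\max_g\sum_{x\in I_0,\,y\in I_1}|\partial_x\partial_yp(g)|\le\frac{16L^2T}{\sqrt D}\max_{g,t}\Gamma_t.$$
The claim follows since $T\le L$. ∎

**Lemma 10.** *Fix the keys, and let $p(g)$ be the acceptance probability. For every $g$, with $\rho_t$ denoting the states of the circuit on signs $g$,*
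$$\sum_{x\in I_0,\,y\in I_1}|\partial_x\partial_yp(g)|\le16L^2\sum_{t=1}^T\sum_{x\in I}\|P_x\rho_t\|_1.$$

*Proof.* We use a standard sensitivity bound (compare [22]). If a real multilinear polynomial $\psi$ has degree at most $r$ and $|\psi|\le1$ on the cube, then at every vertex $h$,
$$\sum_y|\psi(h^y)-\psi(h)|\le4r^2. \tag{11}$$
To see this, multiply all coordinates with $h_y\partial_y\psi(h)>0$ by a common variable in $[-1,1]$. Markov's inequality for the resulting univariate polynomial bounds the sum of these terms by $r^2$. The same holds for the negative terms, and $|\psi(h^y)-\psi(h)|=2|\partial_y\psi(h)|$.

Let $\mathcal O_h$ denote conjugation by the oracle layer with signs $h$. Let $0\le M_t(h)\le\mathbb 1$ be the acceptance operator of the part of the circuit after the $t$-th oracle layer. Telescoping gives
$$p(h)-p(g)=\sum_t\mathrm{Tr}\big[M_t(h)\,(\mathcal O_h-\mathcal O_g)(\rho_t)\big]. \tag{12}$$

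Flipping the sign at $x$ multiplies the layer by a unitary $S_x$. This unitary does not depend on the signs, and $S_x-\mathbb 1=(S_x-\mathbb 1)P_x$. Since $P_x$ commutes with the layer, the Hermitian operator $\Delta_{t,x}=(\mathcal O_{g^x}-\mathcal O_g)(\rho_t)$ satisfies
$$\|\Delta_{t,x}\|_1\le4\|P_x\rho_t\|_1.$$
For $x\in I_0$ and $y\in I_1$ we also have
$$(\mathcal O_{g^{xy}}-\mathcal O_g)(\rho_t)=S_y\Delta_{t,x}S_y^\dagger+\Delta_{t,y}.$$
Substituting in (12),
$$p(g^{xy})-p(g^x)-p(g^y)+p(g)=\sum_t\big[\psi_{t,x}(g^{xy})-\psi_{t,x}(g^x)\big]+\sum_t\big[\chi_{t,y}(g^{xy})-\chi_{t,y}(g^y)\big],$$
where
$$\psi_{t,x}(h)=\mathrm{Tr}\big[M_t(h)\,\mathcal O_h\mathcal O_{g^x}^{-1}(\Delta_{t,x})\big],\qquad\chi_{t,y}(h)=\mathrm{Tr}\big[M_t(h)\Delta_{t,y}\big].$$

The matrix entries of a single oracle call are affine in $h$. So $\psi_{t,x}$ and $\chi_{t,y}$ are real polynomials of degree at most $2L$. On the cube they are bounded by $\|\Delta_{t,x}\|_1$ and $\|\Delta_{t,y}\|_1$, respectively. Apply (11) to $\psi_{t,x}$ at $g^x$, summing over $y$, and to $\chi_{t,y}$ at $g^y$, summing over $x$. This gives
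$$4\sum_{x\in I_0,\,y\in I_1}|\partial_x\partial_yp(g)|\le16L^2\sum_t\sum_{x\in I}\|\Delta_{t,x}\|_1\le64L^2\sum_t\sum_{x\in I}\|P_x\rho_t\|_1,$$
as required. ∎
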